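# Exact facet conditions for $q$-partition cover inequalities of the knapsack polytope, for every $q$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $q$-partition cover inequalities of the binary knapsack polytope. Anand, Jayaswal and Srirangacharyulu introduced them for $q\le 6$, and gave necessary and sufficient facet conditions for $q=2$ and sufficient ones for $q=3$. We give necessary and sufficient conditions for every $q$ and every partition of a cover. At this level of generality, the class contains all facets other than the variable bounds. The conditions consist of at most $q+2$ comparisons with the surplus of the cover and a rank condition on an explicit set of at most $3q-3$ items. For $n$ items, they can be tested with $O(n+q^3)$ arithmetic operations. Hence, knapsack facets can be recognized in polynomial time when the inequality is written in unary, even if the weights are written in binary. Further, we show that a facet-defining partition of a given cover is determined by a sequence of $q-2$ items or blanks. For fixed $q\ge3$, the largest number of facet-defining $q$-partitions of a cover with $c$ items is $(1+o(1))\binom{c}{q-2}$.

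**Keywords:** Knapsack polytope, Facets, Non-minimal cover, Facet recognition, Integer programming

## 1 Introduction

The knapsack polytope (KP) is the convex hull of the binary vectors that satisfy one capacity constraint. Its facets supply cutting planes for any integer program containing such a constraint. The classical way to find them is to lift the inequality of a minimal cover (Balas, 1975; Wolsey, 1975; Balas and Zemel, 1978).

Anand et al. (n.d.) start from a non-minimal cover instead. They split it into classes $C_1,\dots,C_q$, give coefficient $j$ to the items of $C_j$, and set the right-hand side to the sum of the coefficients minus $q$. The result is a $q$-partition cover inequality (qPCI). Their main result, Theorems 1 and 2 of their paper, determines exactly when a 2PCI defines a facet. For $q=3$, they give sufficient facet conditions. For $4\le q\le6$, they give sufficient conditions for validity only.

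Several other works bear on the same question. Balas and Ng (1989) and Sánchez-García et al. (1998) characterize the facets of set covering polytopes with coefficients in $\{0,1,2\}$ and $\{0,1,2,3\}$, respectively. After complementing the variables, these results apply to KP for $q\le3$, through a covering formulation that may have exponentially many rows. For lifted minimal cover inequalities with integer coefficients, Zemel (1989) and Hartvigsen and Zemel (1992) recognize facets in $O(n^2)$ time. However, Anand et al. show that many qPCIs are not of this kind. For arbitrary inequalities, Chen and Zhu (2022) prove that facet recognition is $\mathrm{D}^p$-complete. They also solve it in time $n^{K+O(1)}$, where $K$ is the number of distinct positive coefficients. For a qPCI, $K$ can equal $q$. Finally, in their work on approximate separation, Bienstock and Zuckerberg (2018) give an exact validity test for these inequalities and sort the undominated ones into $O(q^22^qn^{q^3})$ types.

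In this paper, we prove the following results.

- For every $q$, we give necessary and sufficient facet conditions (Theorems 1 and 2). The only linear algebra they require takes place on at most $3q-3$ items, whatever the size of the cover. For $q=2$, they are the conditions of Anand et al. For $q=3$, we put them in closed form (Theorem 3).
- We decide validity and compute the dimension of the face with $O(n+q^3)$ arithmetic operations (Theorem 4). For fixed $q$, this replaces the bound $n^{q+O(1)}$ that follows from Chen and Zhu (2022) by a linear one. It also shows that their hardness result needs superpolynomially large coefficients in the inequality, unless $\mathrm P=\mathrm{NP}$. Their bound remains the better one when there are few distinct coefficients and these are very large.
- For $q\ge 2$, a cover with $c$ items has at most $(c+1)^{q-2}$ facet-defining $q$-partitions. For fixed $q\ge3$, we determine the maximum number asymptotically, including the leading constant (Theorem 5).

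Section 2 contains the facet conditions. Section 3 treats recognition and enumeration, and Section 4 concludes.

## 2 Facets based on Partitions of a Cover

Let $N=\{1,\dots,n\}$ and $Y=\{y\in\{0,1\}^N:\sum_{i\in N}a_iy_i\le b\}$, where $0<a_i\le b$ for all $i$. Then $KP=\mathrm{conv}(Y)$ has dimension $n$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$. A set $C\subseteq N$ is a *cover* if its *surplus* $\lambda=a(C)-b$ is positive. We use the following notation.

| Symbol | Meaning |
|---|---|
| $C'$ | $N\setminus C$ |
| $c$, $c_j$ | cardinalities of $C$ and $C_j$ |
| $KP^C$ | $\{y\in KP:y_i=0\ \forall i\in C'\}$, which has dimension $c$ |
| $\max(S)$, $\min(S)$ | largest and smallest weight in $S$, or $0$ if $S=\emptyset$ |
| $\max_k(S)$ | $k$th largest weight in $S$, or $0$ if $S$ has fewer than $k$ items |
| $\chi(S)$ | incidence vector of $S$ |

For an integer $q\ge1$, a *$q$-partition* of $C$ is any partition into sets $C_1,\dots,C_q$, some of which may be empty. Unlike Anand et al., we place no conditions on the weights in these sets. An item $i\in C_j$ has *level* $\ell_i=j$, and a set $S\subseteq C$ has level $\ell(S)$. The associated inequality is

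$$\sum_{i\in C}\ell_iy_i\le \ell(C)-q. \tag{qPCI}$$

For integers $t\ge0$, let

$$\mu_t=\max\{a(S):S\subseteq C,\ \ell(S)\le t\}.$$

We first record two known facts. Part (a) is, in complemented variables, the validity test of Bienstock and Zuckerberg (2018, Lemma 25), and part (b) is standard.

**Proposition 1.**

*(a) (qPCI) is valid for $KP$, or equivalently for $KP^C$, if and only if $\mu_{q-1}<\lambda$.*

*(b) Let $\alpha y\le\alpha_0$ have integer coefficients and define a facet of $KP$ other than those given by $y_i\ge0$ or $y_i\le1$. Then it is a qPCI with $q=\alpha(N)-\alpha_0$.*

*Proof.* (a) Setting a variable to zero preserves feasibility, and the variables in $C'$ do not appear in (qPCI). Hence, it suffices to check the points $\chi(C\setminus S)$ with $S\subseteq C$. Such a point is in $Y$ exactly when $a(S)\ge\lambda$. It violates (qPCI) exactly when $\ell(S)\le q-1$.

(b) For each $i$, the facet contains a binary point with $y_i=1$ and one with $y_i=0$. Resetting $y_i$ to zero in the first gives $\alpha_i\ge0$. The second gives $\alpha_0\le\alpha(N)-\alpha_i$, that is, $\alpha_i\le q$. Since $\alpha\ne0$, we have $q\ge1$. The incidence vector of the support of $\alpha$ therefore violates the inequality, so the support is a cover. □

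We call $S\subseteq C$ *tight* if $\ell(S)=q$ and $a(S)\ge\lambda$. The binary points of $KP^C$ at which (qPCI) is binding are the points $\chi(C\setminus S)$ with $S$ tight. If (qPCI) is valid, then

$$\ell(S)\le q\ \text{ and }\ a(S)\ge\lambda\quad\Longrightarrow\quad S\text{ is tight}. \tag{1}$$

Also, if an item $i$ lies in a tight set $S$, then $S\setminus\{i\}$ has level $q-\ell_i$, and so

$$\lambda\le a_i+\mu_{q-\ell_i}. \tag{2}$$

Let $F^C$ and $F$ be the faces of $KP^C$ and $KP$ defined by a valid (qPCI). Let $L\subseteq\mathbb R^C$ be the linear span of the incidence vectors of the tight sets. These vectors lie on the hyperplane $\ell x=q$, which misses the origin. Hence, with $\dim\emptyset=-1$,

$$\dim F^C=\dim L-1. \tag{3}$$

In particular, $F^C$ is a facet if and only if $\beta=0$ is the only vector in $\mathbb R^C$ with $\beta(S)=0$ for all tight $S$.

### 2.1 The Kernel of a Partition

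To break ties, let $w_i=a_i+\varepsilon2^{-i}$, where $\varepsilon>0$ is so small that $a(S)>a(T)$ implies $w(S)>w(T)$. Distinct sets then have distinct $w$-weights, and $w$ does not depend on the partition. The words *heavier* and *heaviest* refer to $w$.

For $X\subseteq C$ and $t\ge0$, let $H_t(X)$ be the heaviest subset of $X$ of level at most $t$, and let

$$K_t(X)=H_0(X)\cup H_1(X)\cup\dots\cup H_t(X).$$

Thus $H_0(X)=\emptyset$ and $a(H_t(C))=\mu_t$.

The next lemma is an optimal-substructure argument. Similar exchanges underlie the witness propagation technique in knapsack algorithms (Deng et al., 2023; Jin, 2023).

**Lemma 1.** *If $t\ge1$ and $u\in H_t(X)\setminus K_{t-1}(X)$, then $H_t(X)=H_{t-\ell_u}(X)\cup\{u\}$. Consequently, $K_t(X)\setminus K_{t-1}(X)$ has at most one item, and $|K_t(X)|\le t$.*

*Proof.* The set $H_t(X)\setminus\{u\}$ has level at most $t-\ell_u$, so it is not heavier than $H_{t-\ell_u}(X)$. The latter set lies in $K_{t-1}(X)$, and hence does not contain $u$. Therefore $H_{t-\ell_u}(X)\cup\{u\}$ has level at most $t$ and is at least as heavy as $H_t(X)$. The two sets must be equal. In particular, all items of $H_t(X)$ other than $u$ lie in $K_{t-1}(X)$. □

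**Definition 1.** The *kernel* of a $q$-partition is $D=A\cup B\cup E$, where

- $A=K_{q-1}(C)$;
- $B=K_{q-1}(C\setminus A)$;
- $E$ consists of the heaviest item of each nonempty set $C_j\setminus(A\cup B)$ with $1\le j\le q-1$.

By Lemma 1, $|D|\le3q-3$.

**Example 1.** Consider the following instance, which Anand et al. extract from a fixed charge transportation problem:

$$a=(19,17,14,14,14,13,13,12,11,10,10,9,9,7,5),\qquad b=158.$$

Take $C=N$, so that $\lambda=19$. Let $q=4$, $C_1=\{14,15\}$, $C_2=\{9,\dots,13\}$, $C_3=\{2,\dots,8\}$ and $C_4=\{1\}$. Then $H_1(C)=\{14\}$, $H_2(C)=\{14,15\}$ and $H_3(C)=\{9,14\}$, so $(\mu_1,\mu_2,\mu_3)=(7,12,18)$. The kernel consists of $A=\{9,14,15\}$, $B=\{2,10\}$ and $E=\{3,11\}$.

We say that a set $X$ *dominates* a set $Z$ if $\ell(X)\le\ell(Z)$ and $a(X)\ge a(Z)$. The following lemma expresses a tight set through simpler ones. It is a form of the usual cutting and pasting of paths in a dynamic program.

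**Lemma 2.** *Let (qPCI) be valid, and let a tight set $S$ be the disjoint union of $S_1,\dots,S_p$. For $1\le k<p$, let $P_k$ and $Q_k$ be disjoint subsets of $C$ that dominate $S_1\cup\dots\cup S_k$ and $S_{k+1}\cup\dots\cup S_p$, respectively. Put $P_0=Q_p=\emptyset$, and suppose that $P_{k-1},S_k,Q_k$ are pairwise disjoint for $1\le k\le p$. Then the sets*

$$U_k=P_{k-1}\cup S_k\cup Q_k\quad(1\le k\le p),\qquad V_k=P_k\cup Q_k\quad(1\le k<p)$$

*are tight, and*

$$\chi(S)=\sum_{k=1}^p\chi(U_k)-\sum_{k=1}^{p-1}\chi(V_k).$$

*Proof.* Each $U_k$ and each $V_k$ dominates $S$, and so is tight by (1). On the right-hand side, each $\chi(P_k)$ and each $\chi(Q_k)$ with $1\le k<p$ occurs once with each sign. What remains is $\sum_k\chi(S_k)=\chi(S)$. □

**Proposition 2.** *Let (qPCI) be valid. Let $r$ be the rank of the incidence vectors of the tight subsets of $D$, and let*

$$G=\{i\in C\setminus D:\lambda\le a_i+\mu_{q-\ell_i}\},\qquad G'=\{i\in C':\lambda\le\mu_q-a_i\}.$$

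*Then:*

*(a) $\dim F^C=r+|G|-1$;*

*(b) $\dim F=\dim F^C+|G'|$.*

*Proof.* (a) First, we show that $L$ is spanned by the tight sets that have at most one item outside $A\cup B$. Let $S$ be tight, with $S\setminus(A\cup B)=\{i_1,\dots,i_s\}$. Let $S_1,\dots,S_p$ be the nonempty members, in order, of the list

$$S\cap A,\ \{i_1\},\ \dots,\ \{i_s\},\ S\cap B.$$

For $1\le k<p$, the number $t_k=\ell(S_1\cup\dots\cup S_k)$ satisfies $1\le t_k\le q-1$. Define

$$P_k=H_{t_k}(C)\subseteq A,\qquad Q_k=H_{q-t_k}(C\setminus A)\subseteq B.$$

Only $S_1$ can meet $A$, so $S_{k+1}\cup\dots\cup S_p\subseteq C\setminus A$. Hence, $P_k$ and $Q_k$ have the domination properties required in Lemma 2. The disjointness conditions also hold: $A\cap B=\emptyset$, only $S_1$ can meet $A$, only $S_p$ can meet $B$, and $P_0=Q_p=\emptyset$. Each of the resulting sets $U_k$ and $V_k$ has at most one item outside $A\cup B$, which proves the claim.

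Next, let $L_D$ be the span of the tight subsets of $D$. For $i\in G$, put $T_i=H_{q-\ell_i}(C)\cup\{i\}$. Since $H_{q-\ell_i}(C)\subseteq A$, the set $T_i$ is tight by (1), and $i$ is its only item outside $D$. Hence, the subspace

$$L^*=L_D+\mathrm{span}\{\chi(T_i):i\in G\}$$

of $L$ has dimension $r+|G|$. By (3), it remains to show that $L^*=L$.

Let $T$ be a tight set with at most one item outside $A\cup B$. If $T\subseteq D$, then $\chi(T)\in L_D$. Otherwise, $T\setminus(A\cup B)=\{i\}$ with $i\notin D$, and $i\in G$ by (2). Let $j=\ell_i$.

- If $j=q$, then $T=\{i\}=T_i$.
- If $j<q$, let $e$ be the item of $E\cap C_j$. Then $a_e\ge a_i$, and $e$ belongs to neither $T$ nor $T_i$. Replacing $i$ by $e$ in $T$ and in $T_i$ gives tight subsets $\hat T$ and $\hat T_i$ of $D$. Therefore
$$\chi(T)=\chi(T_i)+\chi(\hat T)-\chi(\hat T_i)\in L^*.$$

This proves (a).

(b) Let $y$ be a binary point of $F$. Setting its coordinates in $C'$ to zero gives a point $\chi(C\setminus S)\in F^C$ with $S$ tight. If $y_i=1$ for some $i\in C'$, then feasibility gives $\lambda\le a(S)-a_i\le\mu_q-a_i$, so $i\in G'$. Hence, $\dim F\le\dim F^C+|G'|$.

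Conversely, let $i\in G'$. Then $H_q(C)$ is tight by (1), and both $\chi(C\setminus H_q(C))$ and $\chi(C\setminus H_q(C))+\chi(\{i\})$ lie in $F$. Thus each $i\in G'$ adds its own unit direction to the affine hull of $F^C$. □

### 2.2 Facet Conditions

**Theorem 1.** *For every $q\ge1$ and every $q$-partition of a cover $C$, (qPCI) defines a facet of $KP^C$ if and only if the following conditions hold:*

*(a) $\mu_{q-1}<\lambda$;*

*(b) $\lambda\le\min(C_j)+\mu_{q-j}$ for every $j$ with $C_j\ne\emptyset$;*

*(c) the incidence vectors of the tight subsets of the kernel $D$, which has at most $3q-3$ items, have rank $|D|$.*

*Proof.* By Proposition 1, condition (a) is equivalent to validity. Assume that it holds. By Proposition 2(a), $\dim F^C=c-1$ if and only if $r=|D|$ and $G=C\setminus D$. Thus (b) and (c) are sufficient, and (c) is necessary. Finally, if $F^C$ is a facet, then $L=\mathbb R^C$ by (3). Every item then lies in a tight set, and (2) gives (b). □

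**Theorem 2.** *(qPCI) defines a facet of $KP$ if and only if it defines a facet of $KP^C$ and either $C=N$ or $\lambda\le\mu_q-\max(C')$.*

*Proof.* Both sides require validity. By (3), $\dim F^C\le c-1$. Hence, by Proposition 2(b), $\dim F=n-1$ if and only if $\dim F^C=c-1$ and $G'=C'$. □

**Remark 1.** (a) Let $q=2$ and $C_1=\{i\in C:a_i<\lambda\}\ne\emptyset$. The kernel consists of the three heaviest items of $C_1$, or of all of $C_1$ if $c_1<3$, and its tight subsets are pairs. Condition (c) therefore says that $c_1\ge3$ and $\lambda\le\max_2(C_1)+\max_3(C_1)$. Condition (b) says that $\lambda\le\min(C_1)+\max(C_1)$. Also, $\mu_2$ is the larger of $\max(C_2)$ and $\max(C_1)+\max_2(C_1)$. This recovers Theorems 1 and 2 of Anand et al.

(b) The size of the kernel is optimal up to a factor of three. Let $q\ge2$, $n\ge q+1$, $a_i=1$ for all $i$, $b=n-q$ and $C_1=N$. All $q$-element sets are tight, so (qPCI) defines a facet. However, no nonempty set of at most $q$ items has the rank property in (c).

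**Example 1 (Continued).** Condition (a) holds since $18<19$. For $j=1,2,3,4$, the right-hand sides in (b) are $23,21,19,19$. To check (c), let $\beta\in\mathbb R^D$ vanish on the tight subsets of $D$.

- The tight sets $\{9,10\}$, $\{9,11\}$, $\{10,11\}$ give $\beta_9=\beta_{10}=\beta_{11}=0$.
- The tight sets $\{2,14\}$, $\{2,15\}$, $\{9,14,15\}$ then give $\beta_2=\beta_{14}=\beta_{15}=0$.
- The tight set $\{3,14\}$ gives $\beta_3=0$.

Hence, this 4PCI defines a facet of $KP$. Anand et al. identified it as a facet by computing the whole convex hull.

For $q=3$, the rank condition can be replaced by weight comparisons. Write $g_k=\max_k(C_1)$ and $h=\max(C_2)$. The partitions that Anand et al. use for 3PCIs are those with

$$g_1+g_2<\lambda,\qquad h<\lambda,\qquad a_i\ge\lambda\ \ \forall i\in C_3. \tag{4}$$

By Theorem 1(a) and (b), no other 3-partition defines a facet. The case $C=C_3$ gives a multiple of a minimal cover inequality, and we exclude it.

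**Theorem 3.** *Suppose that a 3-partition satisfies (4) and $C\ne C_3$. Its 3PCI defines a facet of $KP^C$ if and only if the following conditions hold:*

*(a) $\lambda\le g_1+g_2+g_3$;*

*(b) $\lambda\le g_2+\max\{h,\ g_3+g_4\}$;*

*(c) $\lambda\le g_3+\max\{h,\ g_1+g_4\}$;*

*(d) $\lambda\le\min(C_1)+\max\{h,\ g_1+g_2\}$;*

*(e) $C_2=\emptyset$ or $\lambda\le\min(C_2)+g_1$.*

*Proof.* The inequality is valid by (4). Rename the items of $C_1$ as $1,2,\dots$ from heaviest to lightest. Let $v$ be the heaviest item of $C_2$, if there is one. Every tight set is a single item of $C_3$, a pair with one item from each of $C_1$ and $C_2$, or a triple from $C_1$.

First, we prove necessity. Conditions (d) and (e) are instances of Theorem 1(b). For each of the others, we show that its failure gives a nonzero $\beta$ that vanishes on all tight sets. In each case, $\beta=0$ on $C_3$.

- If (a) fails, no triple is tight. Take $\beta=1$ on $C_1$ and $\beta=-1$ on $C_2$. For the remaining two cases we may thus assume (a), which with (4) gives $c_1\ge3$.
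- If (b) fails, every tight pair or triple contains item 1. Take $\beta_1=-2$, and $\beta_i=\ell_i$ on the rest of $C_1\cup C_2$.
- If (c) fails, every tight pair contains item 1 or item 2, and every tight triple contains both. Take $\beta_1=\beta_2=1$, $\beta=-2$ on the rest of $C_1$, and $\beta=-1$ on $C_2$.

Next, we prove sufficiency. Let $\beta$ vanish on all tight sets. Then $\beta=0$ on $C_3$. In each alternative below, (4) ensures that the named items exist.

By (b), either $\{1,v\}$ and $\{2,v\}$ are tight, or $\{1,3,4\}$ and $\{2,3,4\}$ are tight. Hence $\beta_1=\beta_2$. By (c), either $\{2,v\}$ and $\{3,v\}$ are tight, or $\{1,2,4\}$ and $\{1,3,4\}$ are tight. Hence $\beta_2=\beta_3$. By (a), $\{1,2,3\}$ is tight, so $\beta_1=\beta_2=\beta_3=0$.

By (e), $\{1,i\}$ is tight for every $i\in C_2$, so $\beta=0$ on $C_2$. By (d), for each remaining $i\in C_1$, one of $\{i,v\}$ and $\{1,2,i\}$ is tight. Hence $\beta=0$. □

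**Remark 2.** For $q=3$, we have $\mu_3=\max\{\max(C_3),\ g_1+h,\ g_1+g_2+g_3\}$. Theorem 2 thus shows that the conditions in Theorems 4.A–4.C of Anand et al., which pass from $KP^C$ to $KP$, are necessary as well as sufficient. In contrast, their conditions for $KP^C$ miss some facets, as the next example shows.

**Example 2.** Let $a=(6,5,5,5,1)$, $b=11$ and $C=N$, so that $\lambda=11$. Take $C_2=\{1\}$ and $C_1=\{2,3,4,5\}$. The right-hand sides in Theorem 3 are $15,11,11,11,11$. Hence, $2y_1+y_2+y_3+y_4+y_5\le3$ defines a facet. Theorem 3.B of Anand et al. does not apply, since it requires $\lambda\le\max(C_2)+\min(C_1)=7$.

## 3 Computational Consequences

Section 3.1 shows how to test the conditions of Section 2. Section 3.2 counts and lists the partitions that satisfy them.

### 3.1 Recognition Problem

The kernel may have exponentially many tight subsets, so we first select $O(q^2)$ of them. Let $D=\{d_1,\dots,d_m\}$. Let $D_{<k}$ and $D_{>k}$ be the sets of items before and after $d_k$ in this list. Consider the sets

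$$H_t(D_{<k})\cup Z\cup H_{q-t-\ell(Z)}(D_{>k}),\qquad 1\le k\le m,\quad Z\in\{\emptyset,\{d_k\}\},\quad 0\le t\le q-\ell(Z). \tag{5}$$

Let $M$ be the matrix with columns indexed by $D$ whose rows are the incidence vectors of those sets $S$ in (5) with $a(S)\ge\lambda$. We use the standard knapsack recursion: for $d\notin X$,

$$H_t(X\cup\{d\})\text{ is the heavier of }H_t(X)\text{ and }H_{t-\ell_d}(X)\cup\{d\}, \tag{6}$$

where the second set is omitted if $\ell_d>t$.

**Proposition 3.** *If (qPCI) is valid, then the rank $r$ in Proposition 2 equals the rank of $M$.*

*Proof.* By (1), the rows of $M$ correspond to tight subsets of $D$. Conversely, let $S\subseteq D$ be tight. Put $S_k=S\cap\{d_k\}$ and $t_k=\ell(S_1\cup\dots\cup S_k)$, with $t_0=0$. Apply Lemma 2 with $p=m$ and

$$P_k=H_{t_k}(D_{<k}\cup\{d_k\}),\qquad Q_k=H_{q-t_k}(D_{>k}).$$

The set $U_k$ has the form (5) with $Z=S_k$ and $t=t_{k-1}$. By (6), $V_k$ also has the form (5). All these sets are tight, so $\chi(S)$ lies in the row space of $M$. □

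**Theorem 4.** *Given a $q$-partition of a cover, one can decide whether (qPCI) is valid and, if it is, compute $\dim F^C$ and $\dim F$, with $O(n+q^3)$ arithmetic operations and comparisons. For rational data, all intermediate numbers have size polynomial in $q$ and the input size.*

*Proof.* *Step 1: the kernel.* By an exchange of items of equal level, $H_t(X)\cap C_j$ consists of the heaviest items of $X\cap C_j$, and there are at most $\lfloor t/j\rfloor$ of them. Hence, $D$ and $\mu_0,\dots,\mu_q$ depend only on the $2\lfloor q/j\rfloor+1$ heaviest items of each $C_j$. These $O(q\log q)$ items are found with $O(n+q)$ operations by linear-time selection (Blum et al., 1973).

We insert them into the recursion (6) in decreasing order of index. By the definition of $w$, a tie in $a$-weight is then always won by the set containing the new item, so each comparison takes constant time. One run gives $A$ and the $\mu_t$, and a second run without $A$ gives $B$. This takes $O(q^2\log q)$ operations. We then obtain $E$, the validity test, $G$ and $G'$ with $O(n+q)$ further operations.

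*Step 2: the matrix.* We compute all sets $H_t(D_{<k})$ and $H_t(D_{>k})$ with $t\le q$ by (6), and record the choice made at each entry. There are $O(q^2)$ entries. Each costs $O(q)$ operations when the sets are stored and compared explicitly. This determines $M$.

For any $\beta\in\mathbb R^D$, following the recorded choices gives the $\beta$-weights of all these sets in $O(q^2)$ operations. Thus, a product $M\beta$ costs $O(q^2)$ operations.

*Step 3: the rank.* We perform column elimination using only such products, in the manner of the affine hull procedure of Edmonds et al. (1982). Let $\beta^1,\dots,\beta^m$ initially be the unit vectors. For $k=1,\dots,m$, compute $M\beta^k$. If it is nonzero, choose a row $z^k$ of $M$ with $z^k\beta^k\ne0$, and set

$$\beta^s\leftarrow\beta^s-\frac{z^k\beta^s}{z^k\beta^k}\,\beta^k\qquad\text{for all }s>k.$$

The vectors remain a basis of $\mathbb R^D$. At the end, each chosen row satisfies $z^k\beta^k\ne0$ and $z^k\beta^s=0$ for all $s>k$. Hence, the nonzero vectors among the $M\beta^k$ are linearly independent, and their number is the rank of $M$.

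Each of the $m\le3q-3$ rounds costs $O(q^2)$ operations. As in ordinary Gaussian elimination, the entries are, up to sign, ratios of minors of the binary matrix $M$, and so have polynomial size. Propositions 2 and 3 now give both dimensions. □

**Corollary 1.** *Whether an integer inequality $\alpha y\le\alpha_0$ defines a facet of $KP$ can be decided in polynomial time when $(\alpha,\alpha_0)$ is written in unary and $(a,b)$ is written in binary.*

*Proof.* The bound $y_i\ge0$ always defines a facet. The bound $y_i\le1$ does so exactly when $a_i+a_k\le b$ for all $k\ne i$. By Proposition 1(b), an inequality that is not a positive multiple of a bound can be rejected unless it is a qPCI with $q=\alpha(N)-\alpha_0$. In that case, $q$ is at most the unary length of the inequality, and Theorem 4 applies. □

### 3.2 Enumeration of the Facets from a Cover

For $q=2$, a cover has only one candidate partition. Anand et al. note that this is no longer so for $q=3$, and they pick one partition arbitrarily in their experiments. We now determine how much choice there is.

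Let $q\ge2$, and write $H_t=H_t(C)$ and $K_t=K_t(C)$. By Lemma 1, $K_t\setminus K_{t-1}$ has at most one item. Let $u_t$ be this item, or a blank if there is none. We call $(u_1,\dots,u_{q-2})$ the *signature* of the partition.

**Proposition 4.** *Fix the knapsack set, the cover $C$ and $q\ge2$.*

*(a) The entries $u_1,\dots,u_t$ determine the sets $H_0,\dots,H_t$ and the levels of the items in $K_t$. Specifically, if $u=u_t$ is not blank, then*

$$\ell_u=\max\{k\in\{1,\dots,t\}:w(H_{t-k})+w_u>w(H_{t-1})\}. \tag{7}$$

*(b) If (qPCI) defines a facet of $KP^C$, then for $0\le s\le q-2$ and $i\in C\setminus K_s$,*

$$\ell_i\ge q-s\iff a_i+\mu_s\ge\lambda. \tag{8}$$

*In particular, every $i\in C\setminus K_{q-2}$ satisfies*

$$\ell_i=1+|\{s\in\{0,\dots,q-2\}:a_i+\mu_s\ge\lambda\}|. \tag{9}$$

*Hence, a facet-defining $q$-partition of $C$ is determined by its signature.*

*Proof.* (a) Let $j=\ell_u$. By Lemma 1, $w(H_{t-j})+w_u=w(H_t)$. This exceeds $w(H_{t-1})$, because $H_t\ne H_{t-1}$. For $j<k\le t$, we have $u\notin H_{t-k}$, and $H_{t-k}\cup\{u\}$ has level at most $t-1$. Hence $w(H_{t-k})+w_u\le w(H_{t-1})$, which proves (7).

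The first statement now follows by induction on $t$. The set $K_t$ consists of the non-blank entries among $u_1,\dots,u_t$, its levels are given by (7), and $H_t=H_t(K_t)$.

(b) If $a_i+\mu_s\ge\lambda$, then $H_s\cup\{i\}$ has weight at least $\lambda$. By validity, its level is at least $q$, so $\ell_i\ge q-s$. Conversely, if $\ell_i\ge q-s$, then Theorem 1(b) gives $\lambda\le a_i+\mu_{q-\ell_i}\le a_i+\mu_s$. This proves (8). Exactly $\ell_i-1$ values of $s\in\{0,\dots,q-2\}$ satisfy $\ell_i\ge q-s$, which gives (9). □

Formula (9) is a threshold rule of the kind that Balas (1975) uses to lift a minimal cover inequality. Here it gives the exact coefficients of all but at most $q-2$ items of the cover, for every facet-defining qPCI.

Let $f(c,q)$ be the maximum, over all knapsack sets and all covers $C$ with $c$ items, of the number of $q$-partitions of $C$ that define facets of $KP^C$.

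**Theorem 5.**

*(a) For $q\ge2$, we have $f(c,q)\le(c+1)^{q-2}$. For fixed $q\ge2$, all $q$-partitions of a given cover that define facets of $KP^C$, or of $KP$, can be listed with $O(nc^{q-2})$ arithmetic operations and comparisons.*

*(b) For $q\ge3$ and $c\ge q+1$,*

$$\binom{c-3}{q-2}\le f(c,q)\le\binom{c}{q-2}+2q(c+1)^{q-3}.$$

*The same bounds hold if facets of $KP$ are counted instead.*

*Proof.* (a) There are at most $(c+1)^{q-2}$ possible signatures, so the bound follows from Proposition 4. To list the facets, take each sequence of $q-2$ items or blanks with no repeated item, and build a partition from (7) and (9). Discard the sequence if (7) is undefined or if the resulting partition has a different signature. Otherwise, test the partition by Theorem 4. For fixed $q$, each sequence costs $O(n)$ operations.

(b) First, we prove the upper bound. Let $p=q-2$. We divide the signatures of the facet-defining partitions into three cases.

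*Case 1: some entry is blank.* There are at most $p(c+1)^{p-1}$ such signatures.

*Case 2: no entry is blank, and $u_p$ has level $j\ge2$.* Here $j\le p$, and $s=q-j-1$ satisfies $1\le s\le p-1$. By (8), the set

$$I=\{i\in C\setminus K_{p-1}:\ell_i\le j\}$$

equals $\{i\in C\setminus K_{p-1}:a_i+\mu_s<\lambda\}$. By Proposition 4(a), it is therefore determined by $u_1,\dots,u_{p-1}$ and $j$.

For each $i\in I$, the set $H_{p-j}\cup\{i\}$ has level at most $p$, and so is not heavier than $H_p=H_{p-j}\cup\{u_p\}$. Thus $u_p$ is the heaviest item of $I$. This case gives at most $pc^{p-1}$ signatures.

*Case 3: no entry is blank, and $u_p$ has level 1.* We claim that all entries have level 1. If not, there is a $t<p$ such that $v=u_t$ has level $j\ge2$ and $u=u_{t+1}$ has level 1. Two applications of Lemma 1 give

$$H_{t+1}=H_{t-j}\cup\{v,u\}.$$

Since $t-j+1\le t-1$, the set $H_{t-j+1}$ contains neither $u$ nor $v$. It is therefore strictly heavier than $H_{t-j}\cup\{u\}$, which is a different set of level at most $t-j+1$. But then $H_{t-j+1}\cup\{v\}$ has level at most $t+1$ and is heavier than $H_{t+1}$, a contradiction.

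Hence, $H_t=\{u_1,\dots,u_t\}$ for all $t\le p$. For $t<p$, comparing $H_t$ with $H_{t-1}\cup\{u_{t+1}\}$ shows that $u_t$ is heavier than $u_{t+1}$. The signature is thus determined by its set of entries, and this case gives at most $\binom cp$ signatures.

Adding the three cases proves the upper bound. By Theorem 2, it also applies to facets of $KP$.

Next, we prove the lower bound. Let $C=N$ consist of a set $W$ of $c-3$ items of weight 3 and a set $R$ of three items of weight 2. Let $b=3(c-q)\ge3$, so that $\lambda=3q-3$. For any $Z\subseteq W$ with $|Z|=q-2$, take $C_1=Z\cup R$ and $C_2=W\setminus Z$, and leave the other classes empty.

If $\ell(S)\le q-1$, then

$$a(S)\le2\ell(S)+|S\cap Z|\le3q-4<\lambda,$$

so (qPCI) is valid. The following sets have level $q$ and weight at least $3q-3$, and hence are tight:

- $Z$ together with any two items of $R$;
- $(Z\setminus\{z\})\cup R$ for any $z\in Z$;
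- $Z\cup\{i\}$ for any $i\in C_2$.

Let $\beta$ vanish on all of them. The first family shows that $\beta$ has a common value $\gamma$ on $R$ and that $\beta(Z)=-2\gamma$. The second then gives $\beta_z=\gamma$ for all $z\in Z$. Thus $(q-2)\gamma=-2\gamma$, so $\gamma=0$. The third gives $\beta=0$ on $C_2$. Hence, each of the $\binom{c-3}{q-2}$ choices of $Z$ gives a different facet of $KP^C=KP$. □

**Example 1 (Continued).** The signature of the 4-partition is $(14,15)$. Formula (9) gives the thresholds $\lambda-\mu_s=19,12,7$ for $s=0,1,2$. Thus, among the other items, weight 19 receives level 4, weights 12 to 17 receive level 3, and weights 9 to 11 receive level 2. This is the partition we started from.

## 4 Conclusions

We extended the exact facet characterization of 2PCIs to qPCIs for every $q$, and hence to all facets of the knapsack polytope other than the variable bounds. Both features of the case $q=2$ have general counterparts. The three items that decide affine independence become a kernel of at most $3q-3$ items. The unique partition of a cover becomes a family indexed by signatures of length $q-2$. These facts yield a facet test with $O(n+q^3)$ operations and, for fixed $q$, an asymptotically sharp bound on the number of facet-defining $q$-partitions of a cover.

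The best possible kernel size lies between $q+1$ and $3q-3$ for $q\ge2$, and we have not determined it for $q\ge3$. We have also not run computational experiments. A natural next step is to measure whether listing all facet-defining 3PCIs and 4PCIs of a cover further improves the bounds that Anand et al. obtain for fixed charge transportation problems.

## References

Anand, G., Jayaswal, S., and Srirangacharyulu, B. (n.d.). Facets of the knapsack polytope from non-minimal covers. Preprint.

Balas, E. (1975). Facets of the knapsack polytope. *Mathematical Programming*, 8(1):146–164.

Balas, E. and Ng, S. M. (1989). On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. *Mathematical Programming*, 43:57–69.

Balas, E. and Zemel, E. (1978). Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34(1):119–148.

Bienstock, D. and Zuckerberg, M. (2018). Simpler derivation of bounded pitch inequalities for set covering, and minimum knapsack sets. arXiv:1806.07435.

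Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461.

Chen, R. and Zhu, H. (2022). The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311. Journal version in *Mathematics of Operations Research*, doi:10.1287/moor.2024.0481.

Deng, M., Mao, X., and Zhong, Z. (2023). On problems related to unbounded SubsetSum: A unified combinatorial approach. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA)*.

Edmonds, J., Lovász, L., and Pulleyblank, W. R. (1982). Brick decompositions and the matching rank of graphs. *Combinatorica*, 2(3):247–274.

Hartvigsen, D. and Zemel, E. (1992). The complexity of lifted inequalities for the knapsack problem. *Discrete Applied Mathematics*, 39(2):113–123.

Jin, C. (2023). 0-1 knapsack in nearly quadratic time. arXiv:2308.04093.

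Sánchez-García, M., Sobrón, M. I., and Vitoriano, B. (1998). On the set covering polytope: Facets with coefficients in {0, 1, 2, 3}. *Annals of Operations Research*, 81:343–356.

Wolsey, L. A. (1975). Faces for a linear inequality in 0–1 variables. *Mathematical Programming*, 8(1):165–178.

Zemel, E. (1989). Easily computable facets of the knapsack polytope. *Mathematics of Operations Research*, 14(4):760–764.
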